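# Feature screening under hidden classes via an exactly distribution-free sign correlation

Claude

*Autonomous unpublished manuscript*

He, Hao, Xu, He and Liu (2021) screen predictors with the Bergsma–Dassios sign correlation, whose null hypothesis is independence. When the sample mixes unobserved classes, the relevant hypothesis is instead independence given a latent variable with at most $r$ values. We treat this hypothesis with no assumption on the class probabilities or the within-class laws. We construct a nonnegative rank correlation that vanishes exactly when the joint law has rank at most $r$. For $r\le2$ this is the hypothesis itself. For $r\ge3$ it is a larger set, and we prove that the enlargement is unavoidable for any correlation with a bounded unbiased estimator. The associated randomized sign test has an exact binomial null law and is unbiased. At level $\alpha$ it detects all laws at $L_2$ copula distance of order $r^{5/2}\{\log(1/\alpha)/n\}^{1/2}$ from rank $r$, which is the minimax rate for fixed $r$. We also construct a randomized $p$-value that is exactly uniform under the whole hypothesis and, at null laws of rank exactly $r$, asymptotically equals the oracle $p$-value of an omnibus rank statistic. Sure screening and ranking consistency follow, for fixed $r$, from a signal condition of order $(\log p/n)^{1/2}$.

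**Keywords and phrases:** Bergsma–Dassios sign correlation, Exact test, Feature screening, Latent class model, Minimax rate, Unbiased test.

## 1. INTRODUCTION

Marginal screening reduces a very large collection of predictors by examining each one together with the response. Fan and Lv (2008) used Pearson's correlation for this purpose, Li, Peng, Zhang and Zhu (2012) used Kendall's $\tau$, and Li, Zhong and Zhu (2012) used distance correlation. He et al. (2021) chose the normalized sign covariance $\tau^*$ of Bergsma and Dassios (2014). It requires no moments, and for continuous margins its null distribution is known exactly. It also vanishes only under independence, for every bivariate law (Grünewald and Huang, 2026; Bergsma and Dassios, 2026).

This sensitivity is a drawback in a heterogeneous population. A hidden subtype, batch or ancestry group that affects both a predictor and the response can make $\tau^*$ positive although the two are independent within every group. Example 4 of He et al. (2021), where selection deteriorates under a two-component design, suggests the following question. Is there a sign correlation that ignores $r$ unknown classes and is still nonnegative, omnibus, exactly distribution-free and sensitive at the rate $n^{-1/2}$?

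The permutation argument is unavailable here, because the classes are not observed. Existing methods use the fact that a mixture of $r$ product laws has rank at most $r$. Kasahara and Shimotsu (2014) applied asymptotic tests of matrix rank; for such tests see Cragg and Donald (1997) and Robin and Smith (2000). The usual limit laws fail at the singular points of the hypothesis, where classes merge or disappear (Drton, 2009). Chen and Fang (2019) and Sturma, Drton and Leung (2024) gave bootstrap methods that remain asymptotically valid at such points. Singular value thresholding (Kwon and Mbakop, 2021) and universal inference (Wasserman, Ramdas and Balakrishnan, 2020) give conservative finite-sample guarantees.

The closest exact results concern finite tables. There, squared determinants have unbiased estimators (Kong, 2020), and sums of squared constraints yield unbiased tests (McCormack, 2025). However, a sign test that repeats such a fixed kernel needs order $\Delta^{-4r}$ observations at distance $\Delta$ from the hypothesis in the worst case (Section 3). The optimal order is $\Delta^{-2}$. For $r\ge2$ we know of no earlier test with constant null rejection probability that attains it uniformly, even for finite tables.

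We answer the question in three parts. First, we construct a sign correlation whose test is exact, unbiased and rate optimal, including near the singular points. Second, we show that exactness costs no local asymptotic power at regular null laws. Third, we identify precisely the alternatives that exact tests can detect.

Several ideas come from elsewhere. Multiplying a constraint by a localizing factor goes back to Wijsman (1958). The martingale in Lemma 4 follows the hedging proof of the central limit theorem in Shafer and Vovk (2001); see also Koning and van Meer (2025). The role of the linear span of the null laws, which underlies Theorem 5(i), is studied in general by Zhang, Ramdas and Wang (2024).

Section 2 gives the constructions and their properties, and Section 3 gives the lower bounds. The proofs are in the Appendices.

## 2. METHOD

### 2.1 Preliminary: signs, ranks and latent classes

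Let $\mathcal H_r$ be the set of laws of real pairs $(X,Y)$ that are mixtures of at most $r$ product laws. Observations are i.i.d., and ties are broken with independent uniform variables. This replaces $(X,Y)$ by a pair $(U,V)$ with uniform margins and $X=F_X^{-1}(U)$, $Y=F_Y^{-1}(V)$. Membership of $\mathcal H_r$ is unchanged.

Put
$$G(u,v)=P(U\le u,V\le v)-uv,$$
and let $s_1\ge s_2\ge\cdots$ be the singular values of this kernel on $L_2[0,1]$. We call $1+\operatorname{rank}G$ the *rank* of the law and define
$$\Delta_r=\Big(\sum_{j\ge r}s_j^2\Big)^{1/2}.$$
If $U$ and $V$ are independent given an $r$-valued variable $Z$, then $G(u,v)=\operatorname{Cov}\{P(U\le u\mid Z),P(V\le v\mid Z)\}$, so $\Delta_r=0$. For $r=1$, $\Delta_1^2$ is the functional of Blum, Kiefer and Rosenblatt (1961). Its test is asymptotically equivalent under independence to that of $\tau^*$ (Drton, Han and Shi, 2020).

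Kendall's $\tau$ is the mean sign of the rank permutation of two observations. Among
$$q=r+1$$
observations from $r$ classes, two share a class. Exchanging their responses preserves the law and reverses the sign of the rank permutation, so this sign is a fair coin. We use the algebraic form of this observation, which is that all $q\times q$ minors of the joint law vanish.

Write $\|\cdot\|$ for Euclidean and Hilbert–Schmidt norms, and $d_r(A)$ for the distance from $A$ to the operators of rank at most $r$. Define
$$a(u)=\big(1,\ t\mapsto I(u\le t)-t\big)\in\mathbb R\oplus L_2[0,1].$$
Then $M_\infty=\mathbb E\,a(U)\otimes a(V)=1\oplus G$, and $d_r(M_\infty)=\Delta_r$.

For matrices of equal size, let $[A_1,\dots,A_j]$ be the symmetric multilinear map for which $[A,\dots,A]$ is the array of all $j\times j$ minors of $A$. Let $\nu_j(A)$ be the norm of that array, with $\nu_0=1$, and put
$$\Psi(A,t)=\sum_{j=0}^q\binom qj t^j\nu_{q-j}(A).$$

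### 2.2 The latent-class sign correlation

Fix an integer $m\ge2r$ and a number $\lambda\ge2$, and set $\epsilon=\lambda(q/m)^{1/2}$. A *block* consists of $2q+2$ groups of $m$ observations, used as follows.

1. The first group gives empirical distribution functions $\hat F_U,\hat F_V$. Every later observation is represented by
$$\Phi=a(\hat F_U(U))\otimes a(\hat F_V(V)).$$
This depends only on ranks. We regard it as a matrix in an orthonormal basis of the span of $a(0),a(1/m),\dots,a(1)$.

2. Let $M_0$ be the average of $\Phi$ over the second group, and put $w(A)=\min\{1,\epsilon/\|A-M_0\|\}$.

3. Each of the other $2q$ groups, with matrices $\Phi_1,\dots,\Phi_m$, gives
$$\Xi=\frac1m\sum_{i=1}^m w(\bar\Phi_{-i})\Phi_i,\qquad \bar\Phi_{-i}=\frac1{m-1}\sum_{j\ne i}\Phi_j .$$

4. Set
$$T=\frac{\langle[\Xi_1,\dots,\Xi_q],[\Xi_{q+1},\dots,\Xi_{2q}]\rangle}{\Psi(M_0,2\epsilon)^2},\qquad \theta_r=\mathbb ET .$$

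Step 3 is the key. Ordinary truncation of a sample mean creates bias, so the estimated minors would no longer have mean zero under the hypothesis. The leave-one-out weights force $\Xi$ to lie within $2\epsilon$ of a multiple of $M_0$, and they change its mean only by a positive scalar factor. Such a factor does not affect rank.

**Theorem 1** (Consistency and Sensitivity)**.** *The rank statistic $T$ always lies in $[-1,1]$. For every bivariate law, $\theta_r\ge0$, with equality if and only if $\Delta_r=0$. If $\Delta_r>0$, then*
$$\theta_r\ge1-\frac1{\lambda^2}-\frac{11\lambda q^2}{\sqrt m\,\Delta_r}.$$

From now on take $\lambda=4$. Form $K$ disjoint blocks with $m=\lfloor n/\{(2r+4)K\}\rfloor$, assuming $m\ge2r$. For block $b$, draw a sign $S_b$ that equals $1$ with probability $(1+T_b)/2$. Let
$$\hat\theta_r=K^{-1}\sum_bS_b,\qquad N=\#\{b:S_b=1\}.$$
Let $\hat\alpha$ be the usual randomized upper-tail $p$-value of $N$ for the law $\operatorname{Bin}(K,1/2)$.

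**Theorem 2** (Exact Unbiased Test)**.**

*(i) If $\Delta_r=0$, and in particular under $\mathcal H_r$, then $N\sim\operatorname{Bin}(K,1/2)$ and $\hat\alpha$ is uniform. If $\Delta_r>0$, then $P(\hat\alpha\le\alpha)>\alpha$ for every $\alpha\in(0,1)$.*

*(ii) There is an absolute constant $c_0$ such that, for $\alpha\le1/2$ and $K=\lceil15\log(1/\alpha)\rceil$,*
$$\Delta_r\ge c_0r^{5/2}\sqrt{\frac{\log(1/\alpha)}n}\quad\Longrightarrow\quad P(\hat\alpha\le\alpha)\ge1-\alpha .$$

No lower bound on the class probabilities or on the separation of the classes is needed.

### 2.3 Exactness without loss of local power

The natural plug-in estimate of $\Delta_r$ is
$$\hat\Delta_r=d_r(\hat M),\qquad \hat M=\frac1n\sum_{i=1}^na(R_i/n)\otimes a(R_i'/n),$$
where $R_i$ and $R_i'$ are the two ranks of observation $i$. For $r\ge2$ its null distribution depends on the unknown mixture. The next theorem compares an exact test with an oracle that knows the limit distribution.

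**Theorem 3** (Exact Calibration)**.** *Fix $r$ and any sequence $\kappa_n\to\infty$. There are randomized $p$-values $\tilde\alpha_n$, using only the ranks, with the following properties.*

*(i) For every $n$ and every law with $\Delta_r=0$, $\tilde\alpha_n$ is exactly uniform.*

*(ii) If the law $P$ has rank exactly $r$, then $n\hat\Delta_r^2$ has a continuous limit law, with survival function $H_P$, and*
$$\tilde\alpha_n-H_P(n\hat\Delta_r^2)\to0$$
*in probability under $P$ and under every contiguous sequence of alternatives.*

*(iii) $\tilde\alpha_n\to0$ in probability, uniformly over laws with $\sqrt n\,\Delta_r\ge\kappa_n$.*

*Likewise, for a contingency table of fixed size $n_1\times n_2$ with $n_1,n_2>r$, there is a randomized $p$-value that is exactly uniform whenever the probability table has rank at most $r$. At every positive table of rank exactly $r$, and under contiguous alternatives, it differs by $o_P(1)$ from the $\chi^2_{(n_1-r)(n_2-r)}$ $p$-value of the likelihood ratio test of rank at most $r$.*

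Thus the usual asymptotic test of rank has an exact counterpart, as the chi-squared test of independence has in the permutation test. We do not claim that $\tilde\alpha_n$ gives an unbiased test.

### 2.4 The $\theta_r$-based feature screening

Let $X_1,\dots,X_p$, $p\ge2$, be arbitrarily dependent predictors. Define
$$I=\{k:\text{the law of }(X_k,Y)\text{ belongs to }\mathcal H_r\},\qquad D=\{1,\dots,p\}\setminus I.$$
Take $K=\lceil30\log p\rceil$, write $\hat\omega_k=\hat\theta_r(X_k,Y)$, and select $\hat D=\{k:\hat\omega_k\ge3/8\}$. We use one condition:

(C1) $\quad\min_{k\in D}\Delta_r(X_k,Y)\ge c_0r^{5/2}(2\log p/n)^{1/2}$.

**Theorem 4** (Model Size, Sure Screening and Ranking Consistency)**.** *Whenever $m\ge2r$,*
$$\mathbb E|\hat D\cap I|=|I|\,P\{\operatorname{Bin}(K,1/2)\ge11K/16\}\le1/p .$$
*Under (C1), with probability at least $1-1/p$,*
$$\min_{k\in D}\hat\omega_k\ge3/8>\max_{k\in I}\hat\omega_k,$$
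*and hence $\hat D=D$.*

In additive models, genuine effects cannot be mistaken for hidden classes.

**Proposition 1.** *Suppose that $X_1,\dots,X_p,\varepsilon$ are independent given an $r$-valued variable $Z$, and that*
$$Y=g\Big\{\sum_{k\in S}f_k(X_k)+\varepsilon\Big\}$$
*with $g$ strictly monotone. If no $f_k(X_k)$, $k\in S$, is supported on a finite set, then $D=S$ and $\Delta_r(X_k,Y)>0$ for every $k\in S$.*

## 3. LIMITS OF EXACT INFERENCE

A test is *similar* if its rejection probability is the same for all laws in $\mathcal H_r$.

**Theorem 5** (Optimality)**.**

*(i) If a bounded statistic has the same expectation under all laws in $\mathcal H_r$, then it has that expectation whenever $\Delta_r=0$. In particular, every similar or unbiased test of size $\alpha$ has power $\alpha$ at these laws.*

*(ii) For $r\le2$, $\Delta_r=0$ is equivalent to membership of $\mathcal H_r$. For every $r\ge3$ it is not. Hence a correlation with a bounded unbiased estimator that vanishes exactly on $\mathcal H_r$ exists if and only if $r\le2$.*

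*(iii) If $0<\alpha<1$ and $n\ge r\log(1/\alpha)$, there is a law with*
$$\Delta_r=\frac1{2\pi^2r^{5/2}}\sqrt{\frac{\log(1/\alpha)}n}$$
*at which every test with level $\alpha$ under independence has power at most $\alpha^{3/8}$.*

By (i), the test of Theorem 2(ii) is consistent against every alternative at which any similar test has nontrivial power. By (iii), its rate is optimal for fixed $r$ among all tests.

The order of (C1) is also optimal for fixed $r$. Under complete independence, a rule retaining at most $\sqrt p$ predictors retains some index $k$ with probability at most $p^{-1/2}$. Apply (iii) with $\alpha=p^{-1/2}$ to the test $I(k\in\hat D)$, keeping the other predictors independent. That predictor is then retained with probability at most $p^{-3/16}$.

**Example 1.** This example shows why the block size must grow. For small $t_1,\dots,t_r$, consider the copula densities
$$c_t(u,v)=1+2\sum_{j=1}^rt_j\cos(j\pi u)\cos(j\pi v).\tag{3.1}$$
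The expectation of a fixed bounded kernel is a polynomial in $t$. If it is nonnegative and vanishes on $\mathcal H_r$, then by Theorem 5(i) it vanishes whenever some $t_j=0$. It is therefore divisible by $(t_1\cdots t_r)^2$. For equal $t_j$ it is $O(\Delta_r^{2r})$, so a binomial test on disjoint blocks needs at least order $\Delta_r^{-4r}$ observations.

Our results are theoretical. The procedures are randomized, the constants are not tuned for small samples, and the best dependence on $r$ remains open. They remove dependence caused by class membership, but not correlation within classes, which is also present in Example 4 of He et al. (2021).

## APPENDIX A. SOME LEMMAS

**Lemma 1.** *The following are equivalent:*

*(a) $\Delta_r=0$;*

*(b) every $r\times r$ determinant $\det\{G(u_i,v_j)\}$ is zero;*

*(c) $(U,V)$ has a density $1+\sum_{j=1}^{r-1}f_j(u)g_j(v)$, where the $f_j,g_j$ are bounded and have integral zero.*

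*Proof.* Under (a), every $r\times r$ matrix of averages of $G$ over products of intervals is singular. Shrinking the intervals gives (b), since $G$ is continuous.

Under (b), either $G=0$ or there is a nonsingular matrix $A=\{G(u_i,v_j)\}$ of maximal size, at most $r-1$. Bordering it with one row and one column gives
$$G(u,v)=\sum_{i,j}G(u,v_j)(A^{-1})_{ji}G(u_i,v).$$
The sections of $G$ are 1-Lipschitz and vanish at $0$ and $1$, so differentiation gives (c). Integrating (c) gives (a). ∎

**Lemma 2.** *For $1\le j\le q$,*
$$\|[A_1,\dots,A_j]\|\le\|[A_1,\dots,A_{j-1}]\|\,\|A_j\|.\tag{A.1}$$
*If $d_r(A)>0$ and $t\ge0$, then*
$$\Psi(A',t)\le\nu_q(A)\Big\{1+\frac{\sqrt q\,(t+\|A'-A\|)}{d_r(A)}\Big\}^q.\tag{A.2}$$

*Proof.* For row and column sets $\mathcal I,\mathcal J$ of size $j$, Laplace expansion gives
$$[A_1,\dots,A_j]_{\mathcal I,\mathcal J}=\frac1j\sum_{i\in\mathcal I,\,l\in\mathcal J}\pm(A_j)_{il}[A_1,\dots,A_{j-1}]_{\mathcal I\setminus i,\mathcal J\setminus l}.$$
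Apply the Cauchy–Schwarz inequality to the $j^2$ terms and sum over $\mathcal I,\mathcal J$. This proves (A.1).

Put $\eta=\|A'-A\|$. Multilinearity and (A.1) give $\nu_j(A')\le\sum_l\binom jl\eta^l\nu_{j-l}(A)$. Hence $\Psi(A',t)\le\Psi(A,t+\eta)$.

Let $x_i$ be the squared singular values of $A$. By the Cauchy–Binet formula, $\nu_j(A)^2$ is their $j$th elementary symmetric function. For $j\le q$,
$$j\nu_j(A)^2=\sum_{|\mathcal I|=j-1}\Big(\prod_{i\in\mathcal I}x_i\Big)\sum_{i\notin\mathcal I}x_i\ge\nu_{j-1}(A)^2d_r(A)^2 .$$
Thus $\nu_{q-j}(A)\le\{\sqrt q/d_r(A)\}^j\nu_q(A)$, and (A.2) follows. ∎

Let $\mathcal F$ be generated by the first two groups of a block, and let $M=\mathbb E(\Phi\mid\mathcal F)$ for a new observation. Since $\|a(u)\|^2\le4/3$, we have $\|\Phi-(1\oplus0)\|^2\le7/9$. Therefore any two averages of such matrices are within distance $2$. Also, an average over $l$ observations outside the first group has mean squared distance at most $1/l$ from $M$.

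**Lemma 3.** *Each $\Xi$ has the form $\bar wM_0+R$ with $0<\bar w\le1$ and $\|R\|\le2\epsilon$. Moreover,*
$$\mathbb E(\Xi\mid\mathcal F)=\gamma M,\qquad 0<\gamma\le1,\qquad \mathbb E(1-\gamma)\le\frac1{2q\lambda^2}.$$

*Proof.* Let $\bar\Phi$ be the group mean and $\bar w=m^{-1}\sum_iw(\bar\Phi_{-i})$. Then
$$R=w(\bar\Phi)(\bar\Phi-M_0)+\frac1m\sum_i\{w(\bar\Phi_{-i})-w(\bar\Phi)\}(\Phi_i-M_0).$$
The first term has norm at most $\epsilon$. The function $w$ is $\epsilon^{-1}$-Lipschitz and $\|\bar\Phi_{-i}-\bar\Phi\|\le2/m$. So the second term has norm at most $4/(m\epsilon)\le\epsilon$.

Given $\mathcal F$, the matrices $\Phi_i$ and $\bar\Phi_{-i}$ are independent. This gives the conditional mean, with $\gamma=\mathbb E\{w(\bar\Phi_{-1})\mid\mathcal F\}$. Finally, $(1-1/x)_+\le4x^2/27$ for $x>0$, and
$$\mathbb E\|\bar\Phi_{-1}-M_0\|^2\le\frac1{m-1}+\frac1m\le\frac3m .$$
Hence $\mathbb E(1-\gamma)\le4/(9q\lambda^2)$. ∎

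In the next lemma, $\|\cdot\|_1$ is the trace norm and $H_\Gamma$ is the survival function of $\|N(0,\Gamma)\|^2$.

**Lemma 4.** *Given a $\sigma$-field $\mathcal F$, let $\xi_1,\dots,\xi_K$ be i.i.d. elements of a separable Hilbert space with $\|\xi_b\|\le\beta$. Let $\beta$ and a trace-class covariance operator $\hat\Gamma$ be $\mathcal F$-measurable. There is a randomized function $\alpha^\circ$ of $(\beta,\hat\Gamma,\xi_1,\dots,\xi_K)$ with the following properties.*

*(a) If $\mathbb E(\xi_1\mid\mathcal F)=0$, then $\alpha^\circ$ is exactly uniform.*

*(b) Suppose in addition that, as $K\to\infty$,*
$$\beta+\|K\operatorname{Cov}(\xi_1\mid\mathcal F)-\Gamma\|_1+\|\hat\Gamma-\Gamma\|_1=O_P(K^{-c})$$
*for some $c>0$ and a fixed covariance operator $\Gamma\ne0$. Then $\alpha^\circ-H_\Gamma(\|\sum_b\xi_b\|^2)\to0$ in probability.*

*Proof.* Work conditionally on $\mathcal F$. Put $L=2+\lfloor\log K\rfloor$, $J_l=((l-1)/L,l/L]$ and $\varrho(z)=(1+\|z\|^2)^{1/2}$. Let $B\sim N(0,\hat\Gamma)$ and $e\sim N(0,1)$ be independent, and let $\hat H$ be the survival function of $\varrho(B)+e/L$. For $0\le b\le K$ and $1\le l\le L$, define
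$$u_{b,l}(z)=L^{-2}+(1-L^{-1})\,P\Big[\hat H\big\{\varrho(z+\sqrt{1-b/K}\,B)+e/L\big\}\in J_l\Big].$$
Then $\sum_lu_{b,l}=1$ and $u_{0,l}(0)=1/L$. The first three derivatives of $u_{b,l}$ are bounded by $CL^3$, because of the smoothing by $e/L$ and because the first three derivatives of $\varrho$ are bounded.

Let $z_b=\xi_1+\dots+\xi_b$, $W_{0,l}=1/L$ and
$$W_{b,l}=W_{b-1,l}+\chi_b\langle\nabla u_{b,l}(z_{b-1}),\xi_b\rangle .$$
Here $\chi_b=1$ if $W_{b-1,l}\ge\beta\|\nabla u_{b,l}(z_{b-1})\|$ for all $l$, and $\chi_b=0$ otherwise. Each $W_b$ is a probability vector. Draw $l$ from $W_K$, and draw $\alpha^\circ$ uniformly from $J_l$.

Under (a), $W_b$ is a bounded martingale. Hence $\mathbb EW_{K,l}=1/L$, which proves (a).

For (b), use $u_{b-1,l}(z)=\mathbb E\,u_{b,l}(z+K^{-1/2}B)$. Taylor expansion at $z_{b-1}$ gives
$$\begin{aligned}u_{b,l}(z_b)-u_{b-1,l}(z_{b-1})={}&\langle\nabla u_{b,l},\xi_b\rangle+\tfrac12\operatorname{tr}\{\nabla^2u_{b,l}\,(\xi_b\otimes\xi_b-\hat\Gamma/K)\}\\&+O\{L^3(\|\xi_b\|^3+K^{-3/2}\mathbb E\|B\|^3)\}.\end{aligned}$$
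We have $\sum_b\mathbb E(\|\xi_b\|^2\mid\mathcal F)=O_P(1)$, so the remainders total $O_P\{L^3(\beta+K^{-1/2})\}$. The conditional means of the trace terms total $O_P(L^3K^{-c})$ in absolute value. Their centered parts form a martingale with variance $O_P(L^6\beta^2)$.

By Doob's inequality and summation over $l$, the recursion with every $\chi_b$ replaced by $1$ stays within $O_P(L^4K^{-\min(c,1/2)})$ of $u_{b,l}(z_b)$, uniformly in $b$ and $l$. Since $u_{b,l}\ge L^{-2}$, it follows that all $\chi_b$ do equal $1$ with probability tending to one.

Consequently $\alpha^\circ$ can be coupled to lie within $1/L$ of $\hat H\{\varrho(z_K)+e/L\}$ with probability tending to one. Trace-norm convergence of covariances implies weak convergence of centered Gaussian laws, and $\varrho\{N(0,\Gamma)\}$ has a continuous law. Thus $\hat H$ converges uniformly in probability to its survival function, and (b) follows. ∎

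## APPENDIX B. PROOF OF THEOREM 1

Expand $[\Xi_1,\dots,\Xi_q]$ using Lemma 3. By (A.1), a term containing $j$ remainders has norm at most $(2\epsilon)^j\nu_{q-j}(M_0)$. Hence $\|[\Xi_1,\dots,\Xi_q]\|\le\Psi(M_0,2\epsilon)$, and $|T|\le1$.

The $\Xi_j$ are independent given $\mathcal F$, so
$$\mathbb E(T\mid\mathcal F)=\frac{\gamma^{2q}\nu_q(M)^2}{\Psi(M_0,2\epsilon)^2}\ge0.\tag{B.1}$$

Using the order statistics of the first group, put $Q_U(t)=U_{(\lfloor mt\rfloor+1)}$ and $x(t)=Q_U(t)-t$ for $0\le t<1$. Define $Q_V$ and $y$ likewise. Since $\hat F_U(U)\le t$ is equivalent to $U<Q_U(t)$,
$$M=\begin{pmatrix}1&y^{\top}\\x&\tilde G+x\otimes y\end{pmatrix},\qquad \tilde G(s,t)=G\{Q_U(s),Q_V(t)\}.\tag{B.2}$$
Therefore
$$\operatorname{rank}M=1+\operatorname{rank}\{G(U_i,V_j)\}_{i,j\le m}.$$

If $\Delta_r=0$, Lemma 1 gives $\nu_q(M)=0$, so $\theta_r=0$. If $\Delta_r>0$, the $r\times r$ determinant in Lemma 1(b) is nonzero on a nonempty open set. The variables $U_1,\dots,U_r,V_{r+1},\dots,V_{2r}$ are independent and uniform. Hence $\nu_q(M)>0$ with positive probability, and $\theta_r>0$.

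For the quantitative bound, let $\zeta=\|M-M_\infty\|$ and $\eta=\|M_0-M\|$. Since $G$ is 1-Lipschitz in each argument, (B.2) gives $\zeta\le3(\|x\|+\|y\|)$. Also $\|x\|^2=\int_0^1\{\hat F_U(t)-t\}^2dt$, which has mean $1/(6m)$. Thus
$$\mathbb E\zeta\le3m^{-1/2},\qquad \mathbb E\eta\le m^{-1/2}.\tag{B.3}$$

When $\zeta\le\Delta_r/2$, we have $d_r(M)\ge\Delta_r/2$. Then (A.2) and the inequality $(1+t)^{-2q}\ge1-2qt$ give
$$\frac{\nu_q(M)^2}{\Psi(M_0,2\epsilon)^2}\ge1-\frac{2\zeta+4q^{3/2}(2\epsilon+\eta)}{\Delta_r}.$$
This also holds when $\zeta>\Delta_r/2$, because the right side is then negative. Lemma 3 gives $\mathbb E\gamma^{2q}\ge1-\lambda^{-2}$. By (B.1) and (B.3),
$$\theta_r\ge1-\lambda^{-2}-\frac{6+8\lambda q^2+4q^{3/2}}{\sqrt m\,\Delta_r}.$$
The numerator is at most $11\lambda q^2$, since $q,\lambda\ge2$. ∎

## APPENDIX C. PROOFS OF THEOREMS 2 AND 4

The signs are i.i.d. with mean $\theta_r$, so $N\sim\operatorname{Bin}\{K,(1+\theta_r)/2\}$. The power of the upper-tail binomial test is strictly increasing in the success probability. Theorem 1 therefore gives Theorem 2(i).

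For (ii), note that $K\le17\log(1/\alpha)$, $q\le2r$ and $\Delta_r\le1$. For a sufficiently large absolute $c_0$, the assumed separation implies $m\ge2r$ and $\sqrt m\,\Delta_r\ge235q^2$. Theorem 1 then gives $\theta_r\ge3/4$. By Hoeffding's inequality,
$$P(\hat\theta_r\ge3/8)\le e^{-9K/128}\ \text{ if }\theta_r=0,\qquad P(\hat\theta_r<3/8)\le e^{-9K/128}\ \text{ if }\theta_r\ge3/4 .$$
Both bounds are at most $\alpha$. By the first, $\hat\theta_r\ge3/8$ implies $\hat\alpha\le\alpha$. The second then proves (ii).

For Theorem 4, take $\alpha=p^{-2}$. The event $\hat\theta_r\ge3/8$ is the event $N\ge11K/16$, which gives the expected number of false selections. A union bound over the $p$ predictors gives the remaining assertion. ∎

## APPENDIX D. PROOF OF THEOREM 3

Whenever $n$ is too small for a construction below, its output is an independent uniform variable.

*Step 1: exactly centered increments.* Take $m=\lceil n^{1/4}\rceil$. Use two groups of size $m$ to define $\Phi$, $M_0$, $\mathcal F$ and $M$ as before. Form $K=\lfloor(n-2m)/(qm)\rfloor$ further batches, each consisting of $q$ groups of size $m$.

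Write operators in blocks relative to the leading $r$ left and right singular vectors of $M_0$ and their orthogonal complements. Define
$$\mathcal S(A)=\frac{\det(A_{11})A_{22}-A_{21}\operatorname{adj}(A_{11})A_{12}}{\det(M_{0,11})},$$
with $\mathcal S=0$ if the denominator vanishes. This is a homogeneous polynomial of degree $q$. Its entries are multiples of $q\times q$ minors, so it vanishes on operators of rank at most $r$.

Denote its symmetric multilinear form by $\mathcal S$ as well. For a batch with group means $\bar\Phi_1,\dots,\bar\Phi_q$, put
$$\xi_b=(qm/K)^{1/2}\mathcal S(\bar\Phi_1,\dots,\bar\Phi_q),\qquad \beta=(qm/K)^{1/2}(4/3)^q\|\mathcal S\|,$$
where $\|\mathcal S\|$ is the multilinear norm. Let $\hat\Gamma$ be the average of $\Phi_{22}\otimes\Phi_{22}$ over the second group.

If $\Delta_r=0$, then $\operatorname{rank}M\le r$, so $\mathbb E(\xi_b\mid\mathcal F)=0$. Lemma 4 therefore gives an exactly uniform $\alpha^\circ$ under every such law.

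*Step 2: laws of rank exactly $r$.* Let $\Pi_1,\Pi_2$ project onto the orthogonal complements of the ranges of $M_\infty$ and of its adjoint. Put
$$\psi(u,v)=\Pi_1a(u)\otimes\Pi_2a(v),\qquad \psi_i=\psi(U_i,V_i).$$
Then $\mathbb E\psi_i=0$. The covariance $\Gamma$ of $\psi_i$ is nonzero, because the function components of the two ranges are continuous, whereas that of $a(u)$ jumps for $0<u<1$.

Let $M_0'$ be the rank-$r$ truncation of $M_0$. By (B.3), $M$, $M_0$ and $M_0'$ are within $O_P(m^{-1/2})$ of $M_\infty$. The $r$th singular value of $M_\infty$ is positive and the next is zero. Hence the singular projections converge at the same rate (Wedin, 1972), $\|\mathcal S\|=O_P(1)$, and $\beta=O_P(n^{-1/4})$.

The derivative of $\mathcal S$ at $M_0'$ is $A\mapsto A_{22}$. Also $\|a(u)-a(u')\|=|u-u'|^{1/2}$, and $\hat F_U,\hat F_V$ converge uniformly at the rate $m^{-1/2}$. Consequently both $\Phi_{22}$ and $D\mathcal S(M)\Phi$ are uniformly within $O_P(m^{-1/4})$ of $\psi(U,V)$.

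Expand $\mathcal S(\bar\Phi_1,\dots,\bar\Phi_q)$ around $M$. Here $\mathcal S(M)=0$, and $D\mathcal S(M)M=0$ by homogeneity. Terms with at least two factors $\bar\Phi_j-M$ have conditional mean zero and second moment $O_P(m^{-2})$. Therefore
$$\xi_b=(qmK)^{-1/2}\sum_{i\in\text{batch }b}\psi_i+\rho_b,$$
where
$$\mathbb E(\rho_b\mid\mathcal F)=0,\qquad K\,\mathbb E(\|\rho_b\|^2\mid\mathcal F)=O_P(m^{-1/2}).$$
It follows that
$$\|K\operatorname{Cov}(\xi_1\mid\mathcal F)-\Gamma\|_1=O_P(m^{-1/4}),\qquad \sum_b\xi_b=n^{-1/2}\sum_{i=1}^n\psi_i+o_P(1).\tag{D.1}$$

Next, $\hat\Gamma$ is within $O_P(m^{-1/4})$ in trace norm of the average of $\psi_i\otimes\psi_i$ over the second group. Round the arguments of $\psi$ to a grid with $J^2$ cells. Rounding costs $O(J^{-1/2})$, and the cell frequencies have total absolute error $O_P(Jm^{-1/2})$. Taking $J=\lceil m^{1/3}\rceil$ gives $\|\hat\Gamma-\Gamma\|_1=O_P(m^{-1/6})$. Lemma 4(b) now yields
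$$\alpha^\circ=H_\Gamma\Big(\Big\|n^{-1/2}\sum_i\psi_i\Big\|^2\Big)+o_P(1).\tag{D.2}$$

*Step 3: the plug-in statistic.* Let $\tilde M$ be (B.2) computed from the order statistics of the whole sample. It has rank at most $r$ and converges to $M_\infty$ in probability.

The entries of $\sqrt n(\hat M-\tilde M)$ are bounded linear combinations of the bivariate empirical process, evaluated at sample quantiles and on the margins. Uniform convergence of the quantiles and asymptotic equicontinuity of that process give
$$\sqrt n(\hat M-\tilde M)=n^{-1/2}\sum_i\{a(U_i)\otimes a(V_i)-M_\infty\}+o_P(1).$$

Suppose that $A$ has rank $r$ and its $r$th singular value is bounded away from zero. In blocks relative to the singular spaces of $A$,
$$d_r(A+E)=\|E_{22}\|+O(\|E\|^2).$$
Indeed, block elimination multiplies $A+E$ on both sides by operators $\mathrm{Id}+O(\|E\|)$, and produces $(A_{11}+E_{11})\oplus\{E_{22}+O(\|E\|^2)\}$. Taking $A=\tilde M$ gives
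$$n\hat\Delta_r^2=\Big\|n^{-1/2}\sum_i\psi_i\Big\|^2+o_P(1).\tag{D.3}$$
By the Hilbert space central limit theorem, $H_P=H_\Gamma$. Thus $\alpha^\circ$ satisfies (i), and satisfies (ii) under $P$.

*Step 4: uniform consistency.* For large $n$ we may assume $2\le\kappa_n\le\sqrt n$. Put $\delta=1/\kappa_n$. On $\lceil\delta n\rceil$ observations compute $\hat\alpha$, tuned as in Theorem 2(ii) for the level $\delta^2$. On the others compute $\alpha^\circ$. Define
$$\tilde\alpha_n=1-\max\{(1-\alpha^\circ)^{1/(1-\delta)},\,(1-\hat\alpha)^{1/\delta}\}.$$

If $\Delta_r=0$, the two $p$-values are independent and uniform. The maximum then has distribution function $t^{1-\delta}t^\delta=t$, which proves (i).

Under a law of rank $r$, $\tilde\alpha_n-\alpha^\circ\to0$ in probability. Omitting $o(n)$ observations changes the normalized sum in (D.2) by $o_P(1)$, so (D.3) gives (ii) under $P$. Convergence in probability carries over to contiguous sequences.

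If $\sqrt n\,\Delta_r\ge\kappa_n$, Theorem 2(ii) applies for all large $n$, because $\kappa_n/\log\kappa_n\to\infty$. With probability at least $1-\delta^2$ we then have $\hat\alpha\le\delta^2$, and hence $\tilde\alpha_n\le\delta$. This proves (iii).

*Step 5: contingency tables.* Repeat Steps 1 and 2 with $\Phi$ equal to the indicator matrix of the observed cell. Then $M=M_\infty$ is the probability table.

At a positive table of rank $r$, $\psi=\Pi_1\Phi\Pi_2$ takes values in the normal space of the manifold of rank-$r$ matrices. This space has dimension $d=(n_1-r)(n_2-r)$. On it, $\Gamma$ has the positive definite quadratic form $A\mapsto\sum_{i,j}M_{ij}A_{ij}^2$.

Since $\operatorname{rank}\hat\Gamma\le d$, the Moore–Penrose inverse square root $\hat\Gamma^{-1/2}$ converges to $\Gamma^{-1/2}$ at the same rate as $\hat\Gamma$ converges to $\Gamma$. Apply Lemma 4 to $\hat\Gamma^{-1/2}\xi_b$, with bound $\beta\|\hat\Gamma^{-1/2}\|$ and with the projection onto the range of $\hat\Gamma$ as covariance estimate.

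These increments remain exactly centered under every table of rank at most $r$, so the resulting $p$-value is exactly uniform. At a positive table of rank $r$, it is asymptotically the $\chi^2_d$ $p$-value of
$$\Big\|\Gamma^{-1/2}n^{-1/2}\sum_i\psi_i\Big\|^2 .$$
This is the linearized Wald statistic for $d$ smooth independent constraints on a regular multinomial model. It differs from the likelihood ratio statistic by $o_P(1)$ (van der Vaart, 1998, Chapter 16). ∎

## APPENDIX E. PROOF OF PROPOSITION 1

If $k\notin S$, then $X_k$ and $Y$ are independent given $Z$, so $k\in I$.

Let $k\in S$ and suppose that $\Delta_r(X_k,Y)=0$. By Lemma 1(c), the conditional characteristic functions of $g^{-1}(Y)$ given $X_k=x$ lie in one finite-dimensional space for almost all $x$. They equal
$$e^{itf_k(x)}\sum_zP(Z=z\mid X_k=x)\,\phi_z(t),$$
where $\phi_z$ is the characteristic function of the remaining summands given $Z=z$. Hence there is a finite-dimensional space $\mathcal E$ of continuous functions with the following property: for infinitely many real $\mu$, some nonzero $v\in\mathcal E$ has $e^{i\mu t}v\in\mathcal E$. We show that this is impossible.

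Let $\mathcal T$ be the ring of finite sums $\sum_jc_je^{i\mu_jt}$ with real $\mu_j$. A nonzero element of $\mathcal T$ has isolated zeros, so its product with a nonzero continuous function is nonzero. From a basis of $\mathcal E$ choose a maximal subset $v_1,\dots,v_l$ that is linearly independent over $\mathcal T$. By maximality, there is a nonzero $h\in\mathcal T$ with
$$h\mathcal E\subset\mathcal Tv_1\oplus\dots\oplus\mathcal Tv_l .$$
As $\mathcal E$ is finite-dimensional, all frequencies occurring in the coefficients belong to one finite set $\Lambda$.

If $v\ne0$, then $hv$ has a nonzero coefficient. Multiplication by $e^{i\mu t}$ shifts its frequencies by $\mu$. Thus $\mu$ belongs to the finite set $\Lambda-\Lambda$, a contradiction. ∎

## APPENDIX F. PROOF OF THEOREM 5

(i) Let $\Delta_r=0$, and write the density in Lemma 1(c) as $1+f(u)^\top g(v)$. For $0\le t\le1$, let $P_t$ be obtained from the density $1+tf(u)^\top g(v)$ by the original marginal quantile maps.

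Let $e$ be uniform on the $r$ vertices of a regular simplex in $\mathbb R^{r-1}$, scaled to have mean zero and identity covariance. Then
$$1+tf(u)^\top g(v)=\mathbb E\big[\{1+\sqrt t\,e^\top f(u)\}\{1+\sqrt t\,e^\top g(v)\}\big].$$
For small $t$ both factors are probability densities, so $P_t\in\mathcal H_r$. The expectation of a bounded statistic under $P_t$ is a polynomial in $t$. If it is constant for small $t$, it has the same value at $t=1$.

An unbiased test is similar. To see this, mix any law in $\mathcal H_r$ with a small amount of the uniform law on the diagonal of the unit square. The result is not a finite mixture of product laws, and rejection probabilities are continuous in total variation.

(ii) The case $r=1$ is immediate. If $\Delta_2=0$ and the variables are dependent, the copula density is $1+f(u)g(v)$. Let $f_-<0<f_+$ be the essential bounds of $f$. Then
$$1+fg=\frac{f_+-f}{f_+-f_-}\,(1+f_-g)+\frac{f-f_-}{f_+-f_-}\,(1+f_+g),$$
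and all four factors are nonnegative almost everywhere. So the law belongs to $\mathcal H_2$. For matrices this is a result of Cohen and Rothblum (1993).

For $r\ge3$, consider the density $c(u,v)=1-\cos2\pi(u-v)$, which has rank three. Suppose that $c(u,v)=\sum_{z\le r}f_z(u)g_z(v)$ almost everywhere, with nonnegative integrable factors. By averaging over small rectangles, the identity holds whenever $u$ and $v$ are Lebesgue points of all the factors.

Two distinct such points $u,u'\in(0,1)$ have $\{z:f_z(u)>0\}=\{z:f_z(u')>0\}$. Then $c(u,u)=0$ forces $c(u',u)=0$, which is false. The last assertion of (ii) now follows from (i) and Theorem 1.

(iii) In (3.1), take every $t_j$ equal to $t=\{\log(1/\alpha)/(4nr)\}^{1/2}$. Since $2rt\le1$, this defines a density. The singular values of $G$ are $t/(j\pi)^2$ for $j\le r$, which gives the stated value of $\Delta_r$.

Under independence, the likelihood ratio of the sample has second moment $(1+rt^2)^n\le\alpha^{-1/4}$. By the Cauchy–Schwarz inequality, a test of level $\alpha$ has power at most $(\alpha\cdot\alpha^{-1/4})^{1/2}=\alpha^{3/8}$. ∎
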